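# Adaptive Estimation of Multivariate Functions with Spatially Varying Anisotropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate at a point a function on $\mathbb R^d$ observed in white Gaussian noise of intensity $\varepsilon\to0$. The function is bounded and analytic in an unknown complex neighbourhood of $\mathbb R^d$, which need not be a tube. Its directions of smoothness then change from point to point, and the spectral majorants of Lepski and Levit, which rely on commuting smoothers, are no longer available.

This loss can be fatal. For every $d\ge2$ we exhibit two domains, each allowing an almost parametric rate at every point, for which no jointly consistent estimator exists.

We then construct majorants by another mechanism, a *count of dimensions*. They yield a single estimator which is adaptive with the exact constant, uniformly over infinite-dimensional families of domains and their linear images of unbounded eccentricity. The constant is determined by the Monge–Ampère density of the domain, and the price of adaptation is the same as under translation invariance.

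*AMS subject classifications.* Primary 62G05, 62G20; secondary 62C20, 32U35.
Key words: adaptive estimation, minimax estimation, spectral majorants, extremal functions.

## 1 Introduction

We consider pointwise estimation of a function $f$ from the observation

$$dV(x)=f(x)\,dx+\varepsilon\,dW(x),\qquad x\in\mathbb R^d. \tag{1.1}$$

Lepski and Levit [16] studied this problem when the Fourier transform of $f$ has an exponentially decreasing envelope of unknown shape and orientation. They compared two estimators through the *spectral majorant* $k_1+k_2-k_1*k_2$ of their kernels. They found that, under the loss $|\cdot|^p$, adaptation multiplies the variance $\varepsilon^2S$ by $(p+2(d-1))\log S$.

In their classes the anisotropy is the same at every point. The comparison depends on this, because it requires the two smoothers to commute. The later selection rules of Goldenshluger and Lepski [6] and of Juditsky, Lepski and Tsybakov [13] have the same requirement, and the recent work [17, 19] on unknown orientation also keeps the orientation constant. We ask what remains of the theory when the anisotropy varies in space.

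Let $\mathcal A(\Omega)$ be the class of functions bounded by 1 and holomorphic in a domain $\Omega\subset\mathbb C^d$ containing $\mathbb R^d$. Tubes give translation-invariant classes. A general domain assigns to each point its own convex *local spectrum*, which depends on the whole domain. We denote the volume of this spectrum, divided by $(2\pi)^d$, by $\nu_\Omega$. We have two main results.

First, unrestricted adaptation is impossible when $d\ge2$. Theorem 4.1 gives two domains, depending on $\varepsilon$ and differing only by a translation. Each class can be estimated at every point with error $\varepsilon\log^{3d+1}(1/\varepsilon)$, but their union admits no consistent estimator.

Second, exact adaptation is possible when the domains are equicontinuous up to linear maps (Theorems 5.1 and 6.1). One estimator, knowing neither $\Omega$ nor the matrix $\Gamma$, attains on $\mathcal A(\Gamma\Omega)$ the risk $(1+o(1))\psi$, where

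$$\psi^2=\varepsilon^2S\Big(p\log S+2(d-1)\log\frac1\gamma\Big),\qquad S=\frac{\nu_\Omega}{\gamma}\Big(\frac12\log\frac{\gamma}{\varepsilon^2}\Big)^d,\qquad \gamma=|\det\Gamma|. \tag{1.2}$$

The constant cannot be improved on the aggregated classes of any regular domain. When $\gamma$ is a positive power of $\varepsilon$, the bracket is equivalent to $(p+2(d-1))\log S$.

The main step is a majorant for non-commuting classes. Each class is enclosed in a crude, nearly band-limited one. For almost all pairs the two crude spectra overlap little, and we recalibrate both optimal kernels to be exact on the overlap. Adding $D$ nuisance parameters raises the integrated variance by at most $D$. It therefore hardly raises the variance at some nearby point, and a small shift of the domain brings that point to ours.

For a known domain and $d=1$, asymptotically minimax estimators go back to Ibragimov and Hasminskii [12]; see also [7]. In several variables, the global counterpart is Kolmogorov's problem on widths, solved by Nivoche [18]. For polynomials, the convex body that we call the local spectrum appears in [2, 4], and Huang [10] has proved that polynomial spaces have local Paley–Wiener limits. Our preliminary Theorem 3.1 is an analogue of that result for bounded holomorphic functions. General procedures for unions of convex classes [5, 14] reduce the problem to pairs of classes, up to constant or logarithmic factors. They leave open whether a pair is harder than its members, which is the issue here.

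We treat analytic smoothness only, corresponding to the exponents $r_i=1$ in [16], and we make no claim of computational efficiency.

Section 2 introduces the classes and Section 3 treats a known domain. Section 4 gives the impossibility result and defines the scales. The adaptive estimator is constructed in Section 5, and its optimality is proved in Section 6.

## 2 The model

**The observation process.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L_2(\mathbb R^d)$. For matrices, $\|\cdot\|$ is the operator norm and a prime denotes transposition. Further, $|A|$ is Lebesgue measure, $B(r)$ is the real ball of radius $r$ about $0$, and $\ell=\log(1/\varepsilon)$. Points of $\mathbb C^d$ are written $z=s+iy$, with $z^2=\sum z_j^2$, and $T_b=\{|y|<b\}$.

The Fourier transform is $\hat f(t)=\int e^{it's}f(s)\,ds$. For a bounded symmetric set $A$, let $k_A$ be the *sinc* function with $\hat k_A=\mathbf 1_A$. Thus $\|k_A\|^2=|A|/(2\pi)^d$.

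A *kernel* is a real function $k\in L_1\cap L_2$. For bounded $f$,

$$\int k\,dV=\langle k,f\rangle+\varepsilon\xi(k),\qquad \xi(k)=\int k\,dW\sim\mathcal N(0,\|k\|^2).$$

Unless stated otherwise we estimate $f(0)$, and we call $|\langle k,f\rangle-f(0)|$ the bias of $k$. For $f\in L_2$,

$$\frac{d\mathbf P_f}{d\mathbf P_0}=\exp\Big\{\varepsilon^{-2}\int f\,dV-\tfrac12\varepsilon^{-2}\|f\|^2\Big\}. \tag{2.1}$$

**Functional classes.** For an open set $\Omega\supset\mathbb R^d$, let $\mathcal A(\Omega)$ consist of the functions that are holomorphic in $\Omega$, bounded there by 1, and real on $\mathbb R^d$. We abbreviate "plurisubharmonic" to psh.

**Definition 2.1.** A domain $\Omega$ is *regular* if it is invariant under conjugation and $\Omega=\{z\in\Omega^*:\varphi(z)<0\}$, where

- $\Omega^*\supset\mathbb R^d$ is a pseudoconvex open set that lies in some $T_b$ and contains all points within some positive distance of $\Omega$;
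- $\varphi$ is psh and uniformly continuous on $\Omega^*$, and $\varphi\le-1$ on $\mathbb R^d$.

The *extremal function* of $\Omega$ is

$$u(z)=\sup\{v(z):\ v\text{ psh in }\Omega,\ v\le1,\ v\le0\text{ on }\mathbb R^d\}. \tag{2.2}$$

We set $u=1$ outside $\Omega$.

**Lemma 2.1.** *Let $\Omega$ be regular. Then $u$ is psh in $\Omega$ and uniformly continuous on $\mathbb C^d$. For some integer $L$,*

$$T_{1/L}\subset\Omega\subset T_L,\qquad |y|/L\le u(z)\le L|y|\quad(z\in\Omega). \tag{2.3}$$

*The function $\tilde u$ equal to $u$ in $\Omega$ and to $1+\varphi$ in $\Omega^*\setminus\Omega$ is psh and uniformly continuous in $\Omega^*$.*

*Proof.* The domain contains some $T_a$. Let $v$ be a competitor in (2.2) and $e$ a real unit vector. On the upper half of the disc $|\zeta|<a$, the function $v(s+\zeta e)$ is at most the harmonic measure of the semicircle. Hence $v\le2|y|/a$. The upper semicontinuous regularization of $u$ is therefore a competitor, so $u$ is psh. The functions $1+\varphi$ and, for large $L$, $|y|/L$ are competitors too. This gives (2.3).

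For continuity we use Walsh's translation argument [20]. Given $\omega>0$, let $\tau\in\mathbb C^d$ be so small that $z+\tau\in\Omega^*$ and $|\varphi(z+\tau)-\varphi(z)|<\omega/2$ for all $z\in\Omega$, and that $L|\tau|\le\omega$. Consider

$$\max\{1+\varphi(z),\ u(z+\tau)-\omega\},\qquad z\in\Omega.$$

Near every $z$ with $z+\tau\notin\Omega$, this function equals $1+\varphi$. So it is a competitor, and $u(z+\tau)\le u(z)+\omega$ everywhere.

Finally, $\tilde u=u+\max(\varphi,0)\ge1+\varphi$, with equality off $\Omega$. This gives the submean inequality at points of $\partial\Omega$. $\square$

If (2.3) holds, we say that $\Omega$ has *type* $L$. We shall use the following consequence of (2.2).

(G) *Let $D$ be open and relatively compact in $\Omega$, and let $w$ be psh near $\bar D$. If $w\le0$ on $D\cap\mathbb R^d$ and $w<u$ on $\partial D$, then $w\le u$ in $D$.*

Indeed, replacing $u$ by $\max(u,w)$ in $D$ produces a competitor.

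**Remark 2.1.** The tube over a symmetric convex body is regular, and $u$ is the gauge of that body. The domain $\{|\operatorname{Im}z_1|<1,\ |\operatorname{Im}(z_2+\sin z_1)|<1\}$ is regular, with an anisotropy that oscillates along $x_1$. So is every symmetric polyhedron $\{z\in T_b:|H_j(z)|<1,\ j\le m\}$, where the $H_j$ are bounded and holomorphic in a wider tube and $\sup_{\mathbb R^d}|H_j|<1$.

## 3 Minimax estimation for the classes $\mathcal A(\Omega)$

In this section $\Omega$ is regular of type $L$, and we put $a=1/(2L)$ and $K=16L^2$.

**The local spectrum.** Near $\mathbb R^d$, an additive bound by $u$ improves to a multiplicative one.

**Lemma 3.1.** *Let $x\in\mathbb R^d$ and $0<\omega<1/K$. Suppose that $v$ is psh in the ball $|z-x|<a$, that $v\le u+\omega$, and that $v\le0$ at real points. Then*

$$(1-K\omega)\,v(x+iy)\le u(x+iy),\qquad|y|<a/2.$$

*Proof.* Put $r=a/2$ and $w=(1-K\omega)v-2\omega r^{-2}\operatorname{Re}(z-x)^2$. On the sphere $|z-x|=r$, by (2.3),

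$$w-u\le-K\omega u+\omega+4\omega r^{-2}|y|^2-2\omega\le-\omega.$$

By (G), $w\le u$ inside the sphere. Evaluate this at $x+iy$. $\square$

**Lemma 3.2.** *There is a norm $h$ on $\mathbb R^d$ such that $u(s+iy)=(1+o(1))h(y)$ as $s+iy\to0$.*

*Proof.* Apply Lemma 3.1 to the real translates of $u$, in both directions. This gives

$$u(s+iy)=(1+o(1))\,u(iy)\qquad(s\to0), \tag{3.1}$$

uniformly in $|y|<a/2$. Now let

$$H(y)=\sup_{s\in\mathbb R^d}\{u(s+iy)-|s|^2+|y|^2\}.$$

As a function on $T_a$, this is the supremum of the real translates of the psh function $u-\operatorname{Re}z^2$. It is continuous, hence psh. Since it depends on $y$ only, it is convex. It is also even and vanishes at $0$. Thus $H(y)=h(y)+o(|y|)$ with $h$ a seminorm.

By (2.3), only $|s|^2\le L|y|$ matters in the supremum. So (3.1) gives $u(iy)\le H(y)\le(1+o(1))u(iy)+|y|^2$. The claim follows from (2.3) and (3.1). $\square$

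We call

$$\Lambda=\{t:\ t'y\le h(y)\text{ for all }y\}$$

the *local spectrum* of $\Omega$ at $0$, and put $\nu=\nu_\Omega=|\Lambda|/(2\pi)^d$. The body $\Lambda$ lies between the balls of radii $1/L$ and $L$.

**Remark 3.1.** Let $\Lambda_x$ be the local spectrum of $\Omega-x$, and let $dd^c=2i\partial\bar\partial$. Then in $\Omega$ the Monge–Ampère measure $(dd^cu)^d$ equals $d!\,|\Lambda_x|\,dx$. Indeed, it vanishes off $\mathbb R^d$, where $u$ is maximal, and the operator is continuous under locally uniform convergence [1]. By Lemma 3.2, $t^{-1}u(x+tz)$ converges to the support function of $\Lambda_x$ evaluated at $y$. The Monge–Ampère measure of this limit is $d!\,|\Lambda_x|$ times Lebesgue measure on $\mathbb R^d$. We shall not need this identity.

**Kernels which reproduce nuisance polynomials.** For $0<\sigma<1$ let

$$U_\sigma=U_\sigma(\Omega)=\{z:\ u(z)<1-\sigma,\ |s|<1/\sigma\}.$$

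The closure of $U_\sigma$ is a compact subset of $U_{\sigma'}$ whenever $\sigma'<\sigma$. The next proposition is the basis of the whole construction.

**Proposition 3.1.** *For every $L$ and $0<\eta<1$ there is $\sigma=\sigma(d,L,\eta)$ with the following property. For each regular $\Omega$ of type $L$ there are $\kappa,n_0>0$ such that, for every real $n\ge n_0$ and every translation-invariant space $\Pi$ of real polynomials with $\dim\Pi\le\kappa n^d$, some kernel $k$ supported in $B(2/\sigma)$ satisfies:*

*(a) $\|k-k_{n\Lambda}\|\le\eta\|k_{n\Lambda}\|$;*

*(b) $\langle k,q\rangle=q(0)$ for all $q\in\Pi$;*

*(c) $|\langle k,g\rangle-g(0)|\le e^{-n}$ whenever $g$ is holomorphic in $U_{\sigma/3}$, bounded by 1, and real at real points.*

*Proof.* Since $|\Lambda|\ge|B(1/L)|$, it suffices to obtain (a) with the right side $2\eta n^{d/2}$. Choose $0<\theta<1$ with $\|k_{(1+2\theta)\Lambda}-k_\Lambda\|\le\eta/2$. Then choose $\sigma$ with

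$$(1-4K\sigma)(1+\theta/2)\ge1,\qquad 8\sigma(1+L^2)\le1.$$

Both can be taken to depend on $d,L,\eta$ only. Put $B=B(1/\sigma)$ and

$$D_xg=g(x)-\big(k_{n\Lambda}*(g\mathbf 1_B)\big)(x).$$

By Lemma 3.2 there is $0<r<a/2$ such that

$$(1+\theta/2)u(z)+|y|^2\le(1+\theta)h(y),\qquad|s|,|y|\le r. \tag{3.2}$$

*Step 1.* Let $g$ be holomorphic in $U_\sigma$, with $|g|\le e^{(1+\sigma)n}$ and $\|g\mathbf 1_B\|\le1$. We claim that for large $n$, uniformly in $g$,

$$|D_xg|\le\eta n^{d/2},\qquad|x|\le r/4. \tag{3.3}$$

Put $c_0=\min(\theta r/L,\,r^2/16)$ and $c=c_0/(d+1)$. On compact subsets of $B$, Cauchy's inequalities bound the derivatives of $g$ of order $N$ by $C_Ne^{2n}$. The Gagliardo–Nirenberg inequality with large $N$ then gives $|g|\le e^{cn}$ on $B(1/(2\sigma))$.

Let $v=n^{-1}\log|g|-c$. The function $v-3\sigma-8\sigma^2(\operatorname{Re}z^2+L^2)$ satisfies the hypotheses of (G) on $U_{2\sigma}$. Hence $v\le u+4\sigma$ for $|s|<1$, $|y|<a$. By Lemma 3.1, $v\le(1+\theta/2)u$ for $|s|,|y|\le r$. So, by (3.2), the function $F(z)=g(z)e^{-n(z-x)^2}$ satisfies

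$$|F(s+iy)|\le\exp n\{(1+\theta)h(y)+c-|s-x|^2\},\qquad|s|,|y|\le r.$$

Take $\chi\in C_0^\infty(B(r))$ with $0\le\chi\le1$ and $\chi=1$ on $B(r/2)$. For $t\notin(1+2\theta)n\Lambda$, choose $y$ with $|y|=r$ and $t'y\ge(1+2\theta)nh(y)$. Put

$$I(\lambda)=\int\chi(s)F(s+i\lambda y)e^{it'(s+i\lambda y)}\,ds,\qquad0\le\lambda\le1.$$

Then $|I(1)|\le Ce^{n(c-\theta r/L)}$. After integration by parts, $dI/d\lambda$ is the same integral with $-iy'\nabla\chi$ in place of $\chi$. Since $|s-x|\ge r/4$ on the support of $\nabla\chi$, it is at most $Ce^{n(c-r^2/16)}$ in modulus. Therefore

$$|\widehat{\chi F}(t)|=|I(0)|\le Ce^{-dcn}.$$

Use this bound for $|t|\le e^{cn}$. For larger $t$ use $|\widehat{\chi F}(t)|\le C_Ne^{3n}|t|^{-N}$ with large $N$. It follows that the integral of $|\widehat{\chi F}|$ outside $(1+2\theta)n\Lambda$ is $O(1)$. By Fourier inversion,

$$g(x)=\int k_{(1+2\theta)n\Lambda}(x-s)\,\chi(s)e^{-n|s-x|^2}g(s)\,ds+O(1).$$

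The kernel here differs from $k_{n\Lambda}(x-\cdot)\mathbf 1_B$ in $L_2$ by at most $(\eta/2+o(1))n^{d/2}$. This proves (3.3).

*Step 2: the count of dimensions.* Let $\mathcal H$ be the real Hilbert space of square-integrable holomorphic functions on $U_{\sigma/2}$ that are real at real points. Put $\delta=e^{-(1+\sigma/2)n}$, and give $\mathcal H\times\Pi$ the Hilbert norm

$$N(g,q)^2=\|(g+q)\mathbf 1_B\|^2+\delta^2\|g\|_{\mathcal H}^2.$$

Consider the functionals $(g,q)\mapsto D_x(g+q)$. Since $\sup_{U_\sigma}|g|\le C\|g\|_{\mathcal H}$, Step 1 bounds their norms on $\mathcal H\times\{0\}$ by $\eta n^{d/2}$.

The orthogonal complement of this subspace has dimension $\dim\Pi$. Let $(g_j,q_j)$ be an orthonormal basis of it. Convolution with $k_{n\Lambda}$ is an orthogonal projection in $L_2$, so

$$\int_B\sum_j|D_x(g_j+q_j)|^2\,dx\le\sum_j\|(g_j+q_j)\mathbf 1_B\|^2\le\dim\Pi. \tag{3.4}$$

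Fix $r_1\le r/4$ such that $U_{\sigma/2}+B(r_1)\subset U_{\sigma/3}$, and set $\kappa=\eta^2|B(r_1)|$. By (3.4), for some $x\in B(r_1)$ the functional has norm at most $\sqrt2\,\eta n^{d/2}$ on the whole space. The Riesz theorem gives $w\in L_2(B)$ with $\|w\|\le\sqrt2\,\eta n^{d/2}$ and

$$|D_x(g+q)-\langle w,g+q\rangle|\le\sqrt2\,\eta n^{d/2}\delta\|g\|_{\mathcal H}.$$

Define $k(s)=(k_{n\Lambda}(s)+w(x+s))\mathbf 1_B(x+s)$. For large $n$ we have $\|k-k_{n\Lambda}\|\le2\eta n^{d/2}$. Applying the last display to $q(\cdot-x)$ gives (b). Applying it to $g(\cdot-x)$ gives (c), because $Cn^{d/2}\delta\le e^{-n}$. $\square$

**Least favourable functions.** We use Hörmander's estimate [9, Theorem 2.2.1′]. Suppose that $\Omega^*$ is pseudoconvex and $\Phi-|z|^2/2$ is psh. Then, for every $\bar\partial$-closed $(0,1)$-form $w$ for which the right side below is finite, the equation $\bar\partial v=w$ has a solution with

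$$\int|v|^2e^{-\Phi}\le C\int|w|^2e^{-\Phi},$$

where $C$ is absolute. The device of correcting a *sinc* function damped by a Gaussian factor is taken from Berman and Ortega-Cerdà [3].

**Proposition 3.2.** *Let $G$ be real, with $\hat G$ smooth and supported in the interior of $\Lambda$, and let $G_n=n^{d/2}G(n\,\cdot)$. There are $c>0$ and, for large $n$, functions $g_n\in e^{(1-c)n}\mathcal A(\Omega)$ such that*

$$\|g_n-G_n\|+|g_n(0)-G_n(0)|\to0.$$

*Proof.* Choose $\theta>0$ with $\operatorname{supp}\hat G\subset(1-2\theta)\Lambda$, and let $F=G_ne^{-nz^2}$. Then

$$|F(z)|\le Cn^{d/2}\exp n\{(1-2\theta)h(y)+2|y|^2-|z|^2\}. \tag{3.5}$$

By Lemma 3.2, the braces are at most $(1-\theta)u(z)-|z|^2$ in some ball $|z|\le r$. Let $\chi$ be a smooth cut-off supported in this ball and equal to 1 for $|z|\le r/2$. Solve $\bar\partial v=F\bar\partial\chi$ in $\Omega^*$ with the weight $\Phi=2n(1-\theta)\tilde u+|y|^2$. Then $g=\chi F-v$ is holomorphic, and

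$$\int|v|^2e^{-\Phi}\le Cn^de^{-nr^2/2},\qquad\int|g|^2e^{-\Phi}\le Cn^d.$$

Balls of a fixed small radius centred in $\Omega$ lie in $\Omega^*$, and $\tilde u\le1+\theta/2$ on them. The mean value inequality gives $|g|\le e^{(1-\theta/3)n}$ in $\Omega$.

On a sufficiently thin fixed tube, the holomorphic function $g-F=-v-(1-\chi)F$ has exponentially small $L_2$ norm, by (2.3) and (3.5). Hence $\|g-F\|$ and $|g(0)-F(0)|$ tend to $0$. Also $F(0)=G_n(0)$ and $\|F-G_n\|\to0$. Take $g_n(z)=(g(z)+\overline{g(\bar z)})/2$. $\square$

**Asymptotically minimax estimators.** Let $\xi$ be a standard normal variable.

**Theorem 3.1.** *For every regular $\Omega$ and $p>0$,*

$$\lim_{\varepsilon\to0}\ \inf_{\tilde f}\ \sup_{f\in\mathcal A(\Omega)}\mathbf E_f\left|\frac{\tilde f-f(0)}{\varepsilon\sqrt{\nu_\Omega\ell^d}}\right|^p=\mathbf E|\xi|^p.$$

*Proof.* For the upper bound, use Proposition 3.1 with $n=\ell$, $\Pi=\{0\}$ and arbitrarily small $\eta$.

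For the lower bound, take $G$ in Proposition 3.2 with $\|G\|=1$ and $G(0)^2$ arbitrarily close to $\nu$. The functions $\vartheta\varepsilon g_\ell/\|g_\ell\|$ belong to $\mathcal A(\Omega)$ for $|\vartheta|\le e^{c\ell}/2$. By (2.1) they form the experiment $\mathcal N(\vartheta,1)$. Its minimax risk on expanding intervals tends to $\mathbf E|\xi|^p$; see [11, Section II.12]. $\square$

**Remark 3.2.** For the tube over a cube, $\Lambda$ is a cross-polytope. For the corresponding envelope $\exp(-\sum|t_i|)$, the preprint version of [16] obtains a cuboid inscribed in it. The discrepancy arises because formula (3.11) there integrates the envelope only where *all* coordinates exceed their cut-offs, and not over the whole complement of the cuboid. No result of [16] is used in our proofs.

## 4 Adaptive estimation for functional scales

**Some restriction on the scale is necessary.** As in [15, 16], we allow the classes to depend on $\varepsilon$. Two band-limited classes can always be estimated together, with variance at most the sum of their variances. For general domains nothing of this kind holds.

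**Theorem 4.1.** *Let $d\ge2$. There are pseudoconvex open sets $\Omega_\varepsilon$, with $\mathbb R^d\subset\Omega_\varepsilon\subset T_1$, and real translates $\Omega_\varepsilon'$ of them, such that for every $p>0$*

$$\sup_{x\in\mathbb R^d}\ \inf_{\tilde f}\ \sup_{f\in\mathcal A(\Omega_\varepsilon)}\big(\mathbf E_f|\tilde f-f(x)|^p\big)^{1/p}=O(\varepsilon\ell^{3d+1}), \tag{4.1}$$

*and likewise for $\Omega'_\varepsilon$, whereas*

$$\liminf_{\varepsilon\to0}\ \inf_{\tilde f}\ \sup_{f\in\mathcal A(\Omega_\varepsilon)\cup\mathcal A(\Omega'_\varepsilon)}\mathbf P_f\big(|\tilde f-f(0)|\ge1/25\big)\ge1/2. \tag{4.2}$$

*Proof.* For $0<\delta<1$ let

$$R_\delta(z)=\frac{z_2^2}{z_2^2+(z_1^2+\delta^2)^2}.$$

Let $O_\delta$ be the set of $z\in T_1$ at which the denominator is non-zero and $|R_\delta|<2$. It is pseudoconvex and contains $\mathbb R^d$.

The function $f_\delta=R_\delta e^{-z^2}/6$ belongs to $\mathcal A(O_\delta)$ and vanishes at $0$. Let $e_2$ be the second coordinate vector. The translate $f_\delta(\cdot+\delta^2e_2)$ has a value at $0$ that tends to $1/12$ as $\delta\to0$. By dominated convergence, the two functions have the same limit in $L_2$. Choose $\delta=\delta(\varepsilon)\to0$ so that their distance is at most $\varepsilon^2$. Then (4.2) follows from (2.1), with $\Omega_\varepsilon=O_\delta$ and $\Omega'_\varepsilon=O_\delta-\delta^2e_2$.

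It remains to prove (4.1) uniformly in $\delta$. Put $N=\lceil3\ell\rceil$.

*Points away from the neck.* For real $s$, the set $O_\delta$ contains the complex ball about $s$ of radius $r(s)=c\min(1,s_1^2+|s_2|)$. Indeed, in this ball the vector $(z_1^2+\delta^2,z_2)$ differs from its real value at $s$ by at most $Cc$ times the length of that value.

Suppose $r(s)>0$. On the real cube about $s$ with half-side $r(s)/(2\sqrt d)$, every $f\in\mathcal A(O_\delta)$ is within $2^{1-N}$ of its Taylor polynomial of degree less than $N$. The product Legendre kernel $k_s$ on this cube therefore satisfies

$$|\langle k_s,f\rangle-f(s)|\le CN^d2^{-N},\qquad\|k_s\|\le CN^dr(s)^{-d/2}. \tag{4.3}$$

*Arbitrary points.* We interpolate along the level curve of $R_\delta$ through $x$. Let $b=x_2/(x_1^2+\delta^2)$ and

$$z(\zeta)=\big(x_1+\lambda\zeta,\ b((x_1+\lambda\zeta)^2+\delta^2),\ x_3,\dots,x_d\big).$$

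Choose $\lambda>0$ so that the largest coefficient of the polynomial map $z(\zeta)-x$ has modulus $1/10$. For $|\zeta|<2$ the curve stays in $T_1$. On it $R_\delta=b^2/(1+b^2)$, except at the at most two points where $z_1^2+\delta^2=0$. These singularities of $f(z(\zeta))$ are removable. So $f(z(\zeta))$ is within $2^{1-N}$ of a polynomial of degree less than $N$ on $[-1,1]$.

One of $z_1(\zeta),z_2(\zeta)$ has degree at most 2 and a non-constant coefficient of modulus $1/10$. Hence, for a small $c_1$, the set

$$E=\{\zeta\in[-1,1]:\ r(z(\zeta))\ge c_1N^{-4}\}$$

omits measure at most $N^{-2}$. Every real polynomial $q$ of degree less than $N$ satisfies $\max_{[-1,1]}q^2\le\frac12N^2\int_{-1}^1q^2$. It therefore satisfies $q(0)^2\le N^2\int_Eq^2$. So there is $w$ with $\|w\|_{L_2(E)}\le N$ and $\int_Ewq=q(0)$ for all such $q$.

By (4.3), the kernel $\int_Ew(\zeta)k_{z(\zeta)}\,d\zeta$ estimates $f(x)$ with bias $O(\varepsilon)$ and has norm $O(N^{3d+1})$. $\square$

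**Uniform scales.** The domains just constructed develop a neck which no linear map can remove. We exclude such degeneration, and allow any amount of linear distortion within the range stated below.

**Definition 4.1.** A family $\mathfrak D$ of regular domains is *uniform* if its members have a common type and their extremal functions are equicontinuous on $\mathbb C^d$.

By the proof of Lemma 2.1, it is enough that the tube, the distance and the modulus of continuity in Definition 2.1 be common to the family. For example, the tubes over all symmetric convex bodies lying between two fixed balls form a uniform family.

**Aggregated classes.** Fix $p>0$ and $0<\tau<1$. As in [16], we pool the classes which have the same variance. For $\varepsilon^{2-2\tau}\le\gamma\le1$ put

$$\mathcal A(\Omega,\gamma)=\bigcup\{\mathcal A(\Gamma\Omega):\ \Gamma\text{ real},\ \|\Gamma\|\le1,\ |\det\Gamma|=\gamma\}.$$

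The substitution $x\mapsto\Gamma x$ changes the noise intensity to $e^{-n}$, where

$$n=n(\gamma)=\tfrac12\log(\gamma/\varepsilon^2),\qquad\tau\ell\le n\le\ell.$$

By Theorem 3.1, each class in the union has asymptotic minimax variance $\varepsilon^2S$, with $S=\nu_\Omega n^d/\gamma$.

Adaptive optimality needs a reference point. Ours is the class $\mathfrak F_p$ of estimators that satisfy $\mathbf E_0|\tilde f|^p=O(\varepsilon^p)$. Theorem 6.1 will require less.

## 5 Adaptive estimation procedure

In accordance with (1.2), write

$$\phi^2=p\log S+2(d-1)\log(1/\gamma),\qquad\psi=\psi(\Omega,\gamma)=\varepsilon\sqrt S\,\phi.$$

**Theorem 5.1.** *There is an estimator $f_\varepsilon^*\in\mathfrak F_p$, depending only on $d,p,\tau$ and $\varepsilon$, such that for every uniform family $\mathfrak D$*

$$\limsup_{\varepsilon\to0}\ \sup_{\Omega\in\mathfrak D}\ \sup_{\varepsilon^{2-2\tau}\le\gamma\le1}\ \sup_{f\in\mathcal A(\Omega,\gamma)}\mathbf E_f\big|\psi^{-1}(\Omega,\gamma)\,(f_\varepsilon^*-f(0))\big|^p\le1.$$

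**The net of classes.** For each $L$, choose countably many regular domains of type $L$ whose extremal functions are dense, for locally uniform convergence, among those of all such domains. A *model* is a triple $(L,\Omega,\eta)$, where $\Omega$ is one of the chosen domains and $\eta\in(0,1)$ is rational.

Enumerate the models and keep the first $M\ge2$. Until the last step of the proof, $M$ is fixed, constants may depend on $M$, and $\varepsilon$ is sufficiently small.

Let $\mathcal G=\{\Gamma:\|\Gamma\|\le1,\ |\det\Gamma|\ge\varepsilon^{2-2\tau}\}$.

**Proposition 5.1.** *There is a finite set $\mathcal N\subset\mathcal G$ with the following properties, the bounds being independent of $\varepsilon$.*

*(a) For each $\Gamma\in\mathcal G$, some $\Gamma_1\in\mathcal N$ satisfies $\|\Gamma^{-1}\Gamma_1-I\|\le1/M$.*

*(b) For each compact $Q\subset GL_d(\mathbb R)$, the number of points of $\mathcal N$ in $\Gamma Q$ is bounded uniformly in $\Gamma$.*

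*(c) For each $c>0$, the sum $\sum_{\Gamma\in\mathcal N}|\det\Gamma|^{d-1+c}$ is bounded.*

*Proof.* Take a neighbourhood $O$ of $I$ such that $OO^{-1}\subset\{A:\|A-I\|\le1/M\}$. Let $\mathcal N$ be a maximal subset of $\mathcal G$ for which the sets $\Gamma O$ are disjoint. Maximality gives (a). The sets $\Gamma O$ all have the same Haar measure $|\det A|^{-d}dA$, which gives (b). For the same reason the sum in (c) is at most

$$C\int_{\|A\|\le2}|\det A|^{c-1}\,dA.$$

This integral is finite, as one sees by integrating over the columns one at a time. $\square$

An *index* $\alpha$ consists of one of the $M$ models and a matrix $\Gamma\in\mathcal N$. We attach the subscript $\alpha$ to all associated quantities. With $\sigma$ from Proposition 3.1, put

$$\mathcal A_\alpha=\mathcal A\big(\Gamma(U_{\sigma/3}\cup T_{1/(2L)})\big),\qquad k_\alpha=\gamma^{-1}k_{n\Lambda}(\Gamma^{-1}\cdot).$$

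Then $\|k_\alpha\|^2=S_\alpha\asymp\ell^d/\gamma_\alpha$.

**Majorants without commutativity.** The *sinc* function $k_\alpha$ serves only as a reference; it need not have small bias. We show that, for almost every pair, a small correction of $k_\alpha+k_\beta$ has small bias on both classes.

**Proposition 5.2.** *There are kernels $k_{\alpha\beta}=k_{\beta\alpha}$ whose bias on $\mathcal A_\alpha$ is at most $\varepsilon\sqrt{S_\alpha}$, with the following property. For each $\alpha$, all but at most $C$ indices $\beta$ satisfy*

$$\|k_{\alpha\beta}-k_\alpha-k_\beta\|\le2\eta_\alpha\sqrt{S_\alpha}+2\eta_\beta\sqrt{S_\beta}. \tag{5.1}$$

*The exceptional indices satisfy $\|k_{\alpha\beta}\|\le C\sqrt{S_\alpha}$.*

*Proof. Crude kernels.* Let $m$ be an even Schwartz function such that $0\le\hat m\le1$, $\hat m=1$ on $B(1/2)$ and $\hat m=0$ outside $B(1)$. For $g\in\mathcal A(T_{1/(2L)})$ we have the classical estimate

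$$\sup_{\mathbb R^d}\big|g-R^dm(R\,\cdot)*g\big|\le Ce^{-cR}.$$

To see this, split the multiplier $1-\hat m(t/R)$ into smooth dyadic pieces supported in narrow cones, and shift the contour for each piece along the axis of its cone.

Take $R$ to be a sufficiently large multiple of $\ell$, and put

$$m_\alpha=\gamma_\alpha^{-1}R^dm(R\Gamma_\alpha^{-1}\cdot),\qquad E_\alpha=\{t:|\Gamma_\alpha't|\le R\}.$$

Then $\hat m_\alpha$ is supported in $E_\alpha$, and $|E_\alpha|\asymp S_\alpha$. Moreover $m_\alpha*k_\alpha=k_\alpha$, and

$$\sup_{\mathbb R^d}|m_\alpha*f-f|\le\varepsilon^3,\qquad f\in\mathcal A_\alpha. \tag{5.2}$$

Label a given pair so that $|E_\beta|\le|E_\alpha|$, and put $J=E_\alpha\cap E_\beta$. Let $\lambda\le2^{-d}$ be a small constant, to be chosen below.

We use two elementary facts about a symmetric convex body of relative volume $v$ in the unit ball. It contains a ball of radius $c_dv$. It also lies in a slab of half-width $v^{1/d}$.

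*Close pairs: $|J|\ge\lambda^2|E_\alpha|$.* By the first fact, each of the two ellipsoids contains the other multiplied by $c_d\lambda^2$. So $\Gamma_\alpha^{-1}\Gamma_\beta$ and its inverse are bounded. By Proposition 5.1(b), each index belongs to at most $C$ close pairs. Take

$$k_{\alpha\beta}=m_\alpha+m_\beta-m_\alpha*m_\beta.$$

By (5.2), its bias is $O(\varepsilon^3)$ on both classes. Its norm is $O(\sqrt{S_\alpha})$, and $S_\alpha\asymp S_\beta$.

*Distant pairs: $|J|<\lambda^2|E_\alpha|$.* For each $\iota\in\{\alpha,\beta\}$ we construct a kernel $l_\iota$ such that

$$|\langle l_\iota,f\rangle-f(0)|\le\varepsilon\gamma_\iota^{-1/2}+\varepsilon^2\quad\text{for }f\in\mathcal A_\iota, \tag{5.3}$$

$$|\langle l_\iota-m_\alpha*m_\beta,f\rangle|\le\varepsilon^2\quad\text{for }f\text{ in the other class}. \tag{5.4}$$

Suppose first that $|J|\le\lambda|E_\iota|$. By the second fact, in suitable orthonormal coordinates,

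$$\Gamma_\iota'J\subset\{|t|\le R,\ |t_1|\le\lambda^{1/d}R\}.$$

Let $q$ be real, bounded by $\|m\|_{L_1}^2$, and have its spectrum in this set. Then $q$ is entire, and

$$|q(z)|\le C\exp R(\lambda^{1/d}|y_1|+|y_2|+\dots+|y_d|).$$

Put $b=2/\sigma_\iota$, and apply Cauchy's inequalities on the polydisc with radii $(b\lambda^{-1/d},eb,\dots,eb)$. On $B(b)$, the Taylor term of $q$ with multi-index $j$ is then at most

$$Ce^{edbR}\lambda^{j_1/d}e^{-j_2-\dots-j_d}.$$

So on $B(b)$ the function $q$ is within $\varepsilon^3$ of the space $\Pi$ spanned by the monomials with

$$j_1\le C\ell/\log(1/\lambda),\qquad j_2,\dots,j_d\le C\ell,$$

where $C$ does not depend on $\lambda$. This space is translation invariant. Since $n_\iota\ge\tau\ell$, we have $\dim\Pi\le\kappa_\iota n_\iota^d$ once $\lambda$ is small enough.

Let $k$ be the kernel given by Proposition 3.1 for this $\Pi$, and set

$$\tilde k=\gamma_\iota^{-1}k(\Gamma_\iota^{-1}\cdot),\qquad l_\iota=\tilde k*m_\iota.$$

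Then $\|\tilde k\|_{L_1}\le C\ell^{d/2}$ and $\|l_\iota-k_\iota\|\le\eta_\iota\sqrt{S_\iota}$. Property (c) and (5.2) give (5.3).

Let $f$ belong to the other class. By (5.2), $m_\iota*f$ is uniformly within $C\varepsilon^3$ of $f_J=m_\alpha*m_\beta*f$. The approximation above applies to $q=f_J(\Gamma_\iota\cdot)$. Hence property (b) gives $\langle\tilde k,f_J\rangle=f_J(0)+O(\varepsilon^3\ell^{d/2})$, and (5.4) follows.

Suppose instead that $|J|>\lambda|E_\iota|$. Then $\iota=\beta$ and $|E_\beta|<\lambda|E_\alpha|$. Take $l_\beta=m_\beta$. Both (5.3) and (5.4) follow from (5.2), and $\|l_\beta-k_\beta\|\le C\sqrt{\lambda S_\alpha}$.

In either case put

$$k_{\alpha\beta}=l_\alpha+l_\beta-m_\alpha*m_\beta.$$

The bias bounds follow from (5.3) and (5.4), because $\gamma_\iota S_\iota\to\infty$. Also $\|m_\alpha*m_\beta\|\le C\sqrt{|J|}\le C\lambda\sqrt{S_\alpha}$. So (5.1) holds if $\lambda$ is small relative to the $M$ values of $\eta$. $\square$

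**Selection procedure.** Adjoin an index $0$, with $\mathcal A_0=\{0\}$, $k_0=k_{00}=0$ and $S_0=\eta_0=t_0=0$. For $\beta\ne0$, let $k_{0\beta}=k_{\beta0}$ be the rescaled kernel of Proposition 3.1 with $\Pi=\{0\}$. The bias bounds and (5.1) then hold for these pairs as well.

Define the thresholds $t_\beta=(1+3\eta_\beta)\psi_\beta$ for $\beta\ne0$, and the estimator

$$f^{(M)}=\min_\beta\max_\alpha\{\bar f_{\alpha\beta}-t_\alpha+t_\beta\},\qquad\bar f_{\alpha\beta}=\int k_{\alpha\beta}\,dV.$$

This combines the thresholds of [16] with a min–max rule of the kind used in [14].

**Proof of Theorem 5.1.** Let $f\in\mathcal A_\alpha$. Bound $f^{(M)}$ above by choosing $\alpha$ as the outer index, and below by choosing it as the inner index. By the symmetry of $k_{\alpha\beta}$,

$$|f^{(M)}-f(0)|\le t_\alpha+\varepsilon\sqrt{S_\alpha}+\max_\beta\{\varepsilon|\xi(k_{\alpha\beta})|-t_\beta\}. \tag{5.5}$$

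For non-exceptional $\beta$, use (5.1) to write $k_{\alpha\beta}=k_\alpha+a_\beta+b_\beta$, where

$$\|a_\beta\|\le(1+\tfrac52\eta_\beta)\sqrt{S_\beta},\qquad\|b_\beta\|\le2\eta_\alpha\sqrt{S_\alpha}.$$

If $S_\beta>S_\alpha^2$, then $S_\alpha=o(S_\beta)$, and we may take $b_\beta=0$. We estimate the contributions to (5.5) in turn.

The term $\varepsilon\xi(k_\alpha)$ and the boundedly many exceptional indices have $p$-th moments $O((\varepsilon^2S_\alpha)^{p/2})$. For $\alpha\ne0$ this is $o(\psi_\alpha^p)$.

Let $\alpha\ne0$. If $\beta\ne0$ and $b_\beta\ne0$, then $\gamma_\beta\ge S_\alpha^{-2}$. By Proposition 5.1(c) with $c=1$, there are at most $CS_\alpha^{2d}$ such indices. The Gaussian maximal inequality gives

$$\mathbf E\max_\beta|\varepsilon\xi(b_\beta)|^p\le(C_{d,p}\,\eta_\alpha\psi_\alpha)^p,$$

with a constant that does not depend on $M$.

Finally, for some $c>0$ and all $\beta\ne0$, we have $t_\beta^2\ge(1+c)\varepsilon^2\|a_\beta\|^2\phi_\beta^2$. By the Gaussian tail bound and Proposition 5.1(c),

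$$\sum_\beta\mathbf E(\varepsilon|\xi(a_\beta)|-t_\beta)_+^p\le C\varepsilon^p\sum_{\beta\ne0}S_\beta^{p/2}e^{-(1+c)\phi_\beta^2/2}\le C\varepsilon^p\sum_{\beta\ne0}\gamma_\beta^{d-1}\Big(\frac{\gamma_\beta}{\ell^d}\Big)^{cp/2}=o(\varepsilon^p).$$

Combine these bounds by Minkowski's inequality if $p\ge1$, and by subadditivity if $p<1$. We obtain $\varepsilon_M>0$ such that, for all $\varepsilon\le\varepsilon_M$ and all $\alpha\ne0$,

$$\mathbf E_0|f^{(M)}|^p\le\varepsilon^p,\qquad\sup_{f\in\mathcal A_\alpha}\mathbf E_f|f^{(M)}-f(0)|^p\le\big(1+C_{d,p}\,\eta_\alpha^{\min(p,1)}\big)\psi_\alpha^p. \tag{5.6}$$

Let $M(\varepsilon)\to\infty$ so slowly that $\varepsilon\le\varepsilon_{M(\varepsilon)}$, and put $f^*_\varepsilon=f^{(M(\varepsilon))}$. By (5.6), $f^*_\varepsilon\in\mathfrak F_p$.

It remains to pass from the models to an arbitrary uniform family $\mathfrak D$, of type $L$ say. Fix a rational $\eta\in(0,1)$ and let $\sigma=\sigma(d,L,\eta)$. Choose $0<\omega\le\sigma/12$ with $(1-K\omega)^{-d}\le1+\eta$. By the Arzelà–Ascoli theorem, there are finitely many models $(L,\Omega_i,\eta)$ such that each $\Omega\in\mathfrak D$ satisfies $|u-u_i|<\omega$ on $\{|s|\le6/\sigma\}$ for some $i$.

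Lemma 3.1 then gives $(1-K\omega)h_i\le h$, and so $\nu_{\Omega_i}\le(1+\eta)\nu_\Omega$. Moreover, $\Omega$ contains $U_{\sigma/6}(\Omega_i)\cup T_{1/L}$. Hence, for large $M$,

$$A\big(U_{\sigma/3}(\Omega_i)\cup T_{1/(2L)}\big)\subset\Omega\qquad\text{whenever }\|A-I\|\le1/M.$$

For small $\varepsilon$, all these models are among the first $M(\varepsilon)$. By Proposition 5.1(a), each class $\mathcal A(\Gamma\Omega)$ with $\Gamma\in\mathcal G$ and $\Omega\in\mathfrak D$ is then contained in some $\mathcal A_\alpha$ with

$$\eta_\alpha=\eta,\qquad\psi_\alpha^2\le(1+\eta+o(1))\,\psi^2(\Omega,|\det\Gamma|),$$

uniformly in $\Gamma$ and $\Omega$. Apply (5.6) and let $\eta\to0$. $\square$

## 6 Adaptive optimality

The bound of Theorem 5.1 is exact for every regular domain, even if the domain and the determinant are known to the statistician.

**Theorem 6.1.** *Let $\Omega$ be regular, and let $\gamma=\gamma_\varepsilon\in[\varepsilon^{2-2\tau},1]$. Suppose that*

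$$\mathbf E_0|\tilde f_\varepsilon|^p\le\varepsilon^pS^{o(1)}. \tag{6.1}$$

*Then*

$$\liminf_{\varepsilon\to0}\ \sup_{f\in\mathcal A(\Omega,\gamma)}\mathbf E_f\big|\psi^{-1}(\Omega,\gamma)\,(\tilde f_\varepsilon-f(0))\big|^p\ge1.$$

Every estimator in $\mathfrak F_p$ satisfies (6.1). If $\gamma\le\varepsilon^c$ for some $c>0$, so does every estimator that is within a power of $\ell$ of the minimax rate on a single fixed class $\mathcal A(\Omega_0)$ with $\Omega_0$ regular.

*Proof.* As in [16], we use many rotations of a needle-shaped spectrum. Fix $0<\eta<1$. Take $G$ in Proposition 3.2 with $\|G\|=1$ and $G(0)>(1-\eta)\sqrt\nu$, and let $n=n(\gamma)$.

For a large constant $Q$, choose $N\ge c_Q\gamma^{-(d-1)}$ lines through the origin whose mutual angles are at least $Q\gamma$. Let $O_j$ be an orthogonal matrix taking the first axis to the $j$-th line. Put

$$\Gamma_j=O_j\operatorname{diag}(\gamma,1,\dots,1),\qquad v_j=\gamma^{-1/2}g_n(\Gamma_j^{-1}\cdot)/\|g_n\|.$$

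The Fourier transform of $\gamma^{-1/2}G_n(\Gamma_j^{-1}\cdot)$ is bounded by $C\gamma^{1/2}n^{-d/2}$. It is supported within distance $Ln$ of the $j$-th line. Two such cylinders intersect in volume at most $Cn^d/(Q\gamma)$. Hence, for $Q$ large and $\varepsilon$ small,

$$|\langle v_i,v_j\rangle|\le C/Q+o(1)\le\frac{p}{4(p+2d)},\qquad i\ne j. \tag{6.2}$$

Let $\vartheta=(1-\eta)\phi$ and $f_j=\varepsilon\vartheta v_j$. On $\Gamma_j\Omega$ we have $|f_j|\le2\vartheta e^{-cn}\le1$, since $\vartheta=O(\sqrt\ell)$ and $n\ge\tau\ell$. So $f_j\in\mathcal A(\Omega,\gamma)$. All the $f_j$ take the same value $\mu$ at $0$, and $\mu\ge(1-\eta)^2\psi$ for small $\varepsilon$.

Let $Z_j=d\mathbf P_{f_j}/d\mathbf P_0$ and $Z=N^{-1}\sum Z_j$. Let $\bar{\mathbf P}=N^{-1}\sum\mathbf P_{f_j}$. Under $\mathbf P_{f_j}$ we have $Z_j=\exp(\vartheta\xi+\vartheta^2/2)$, with $\xi$ standard normal. Since $e^{\phi^2/2}=S^{p/2}\gamma^{-(d-1)}$,

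$$Z_j/N\le CS^{p/2}\exp(\vartheta\xi-\eta\phi^2/2).$$

Also $p\log S\le\phi^2\le(p+2d)\log S$. So for $i\ne j$, by (6.2),

$$\mathbf E_{f_j}Z_i=\exp(\vartheta^2\langle v_i,v_j\rangle)\le S^{p/4}.$$

Consequently $\bar{\mathbf P}(Z>S^{p/2-c_1})\to0$, where $c_1=\eta p/8$.

Consider the event $A=\{|\tilde f_\varepsilon|\ge\eta\mu\}$. By (6.1), $\mathbf P_0(A)\le S^{-p/2+o(1)}$. Therefore

$$\bar{\mathbf P}(A)\le\bar{\mathbf P}(Z>S^{p/2-c_1})+S^{p/2-c_1}\mathbf P_0(A)\to0.$$

Outside $A$ the error is at least $(1-\eta)\mu$. Thus

$$\max_j\mathbf E_{f_j}|\tilde f_\varepsilon-f_j(0)|^p\ge(1-o(1))(1-\eta)^{3p}\psi^p.$$

Since $\eta$ is arbitrary, the theorem follows. $\square$

## References

[1] E. Bedford and B.A. Taylor, *A new capacity for plurisubharmonic functions*, Acta Math., 149 (1982), 1–40.

[2] E. Bedford and B.A. Taylor, *The complex equilibrium measure of a symmetric convex set in $\mathbb R^n$*, Trans. Amer. Math. Soc., 294 (1986), 705–717.

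[3] R.J. Berman and J. Ortega-Cerdà, *Sampling of real multivariate polynomials and pluripotential theory*, Amer. J. Math., 140 (2018), 789–820.

[4] D. Burns, N. Levenberg, S. Ma'u and Sz. Révész, *Monge–Ampère measures for convex bodies and Bernstein–Markov type inequalities*, Trans. Amer. Math. Soc., 362 (2010), 6325–6340.

[5] T.T. Cai and M.G. Low, *Minimax estimation of linear functionals over nonconvex parameter spaces*, Ann. Statist., 32 (2004), 552–576.

[6] A. Goldenshluger and O. Lepski, *Universal pointwise selection rule in multivariate function estimation*, Bernoulli, 14 (2008), 1150–1190.

[7] Yu.K. Golubev, B.Y. Levit and A.B. Tsybakov, *Asymptotically efficient estimation of analytic functions in Gaussian noise*, Bernoulli, 2 (1996), 167–181.

[8] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed., North-Holland, Amsterdam, 1990. (Background on psh functions and pseudoconvexity.)

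[9] L. Hörmander, *$L^2$ estimates and existence theorems for the $\bar\partial$ operator*, Acta Math., 113 (1965), 89–152.

[10] X. Huang, *Polynomial spaces are locally Paley–Wiener: spectral geometry and sampling redundancy*, arXiv:2611.25844 (2026).

[11] I.A. Ibragimov and R.Z. Hasminskii, *Statistical Estimation. Asymptotic Theory*, Springer, New York, 1981.

[12] I.A. Ibragimov and R.Z. Hasminskii, *On nonparametric estimation of the value of a linear functional in Gaussian white noise*, Theory Probab. Appl., 29 (1984), 18–32.

[13] A.B. Juditsky, O.V. Lepski and A.B. Tsybakov, *Nonparametric estimation of composite functions*, Ann. Statist., 37 (2009), 1360–1404.

[14] A. Juditsky and A. Nemirovski, *Near-optimal recovery of linear and $N$-convex functions on unions of convex sets*, Inf. Inference, 9 (2020), 423–453.

[15] O.V. Lepski and B.Y. Levit, *Adaptive minimax estimation of infinitely differentiable functions*, Math. Meth. Statist., 7 (1998), 123–156.

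[16] O.V. Lepski and B.Y. Levit, *Adaptive non-parametric estimation of smooth multivariate functions*, Math. Meth. Statist., 8 (1999), 344–370; preprint of March 4, 1999.

[17] O.V. Lepski and G. Rebelles, *Structural adaptation in the density model*, arXiv:2002.10850 (2020).

[18] S. Nivoche, *Proof of a conjecture of Zahariuta concerning a problem of Kolmogorov on the $\epsilon$-entropy*, Invent. Math., 158 (2004), 413–450.

[19] N. Serdyukova, *Pointwise minimax lower bounds under a multi-index constraint: the price of an unknown orientation*, arXiv:2610.19208 (2026).

[20] J.B. Walsh, *Continuity of envelopes of plurisubharmonic functions*, J. Math. Mech., 18 (1968), 143–148.
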